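# The Sample Complexity of Jacobian–Hessian Flatness Is the Square Root of the Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples are needed before small pointwise Frobenius norms of the parameter Jacobian and Hessian of a predictor imply that it generalizes. These are the quantities penalized by the JH regularizer of Lemire Paquin, Chaib-Draa and Giguère. For predictors with $m$ parameters, the answer is of order $\sqrt m$. We determine the worst-case Rademacher complexity up to absolute constants, including its dependence on the size of the region where the predictor is flat. We also obtain the sharp dimension factor for the Jensen gap class. Bounding any finite number of further derivatives leaves the order $\sqrt m$ unchanged. When all derivatives are bounded, the sample complexity is governed, up to polynomial factors, by the smaller of $\sqrt m$ and a version of Bang's degree.

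## 1 Introduction

Lemire Paquin, Chaib-Draa and Giguère (2026), cited below as LCG, derandomize PAC-Bayes bounds by controlling the Jensen gap class $\mathcal F_\sigma$. This class consists of the differences between the loss at $w$ and its average under $\mathcal N(w,\sigma^2I_m)$, for $\|w\|\le R$. For an $\ell$-Lipschitz, $\beta$-smooth loss, their Corollary 7.6 gives

$$\mathfrak R_S(\mathcal F_\sigma)\le C\frac{R\sigma}{\sqrt n}\sqrt{\beta^2J_{S,\sigma}+\ell^2H_{S,\sigma}}.\tag{1}$$

The quantities $J_{S,\sigma}$ and $H_{S,\sigma}$ are built from *envelopes*: single matrices that dominate the squared Jacobians, or the averaged squared Hessians, at every parameter value. The JH regularizer, which LCG propose as a proxy, uses Frobenius norms at one parameter value at a time. We ask what such pointwise norms certify on their own.

Suppose that the score has gradient norm at most $J$ at the origin, and Hessian of Frobenius norm at most $H$ on a ball of radius $\rho\ge R$. We show that the worst-case Rademacher complexity over $\|w\|\le R$ is, up to absolute constants,

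$$\frac{JR}{\sqrt n}+HR^2\min\Big\{1,\sqrt{\frac dn}\Big\},\qquad d:=\max\Big\{\sqrt m,\ \frac{mR^2}{\rho^2}\Big\}.\tag{2}$$

Flatness on the parameter ball alone is therefore no better than counting parameters. Flatness on a ball $m^{1/4}$ times larger reduces the effective dimension to $\sqrt m$, and flatness beyond that ball brings no further gain.

Our contributions are the following.

1. We prove both sides of (2), with no logarithmic loss (Theorem 3.1). Order $d$ examples are necessary for every learning algorithm (Remark 3.2).
2. We show that pointwise norms can replace the envelopes in (1) at no cost in the Jacobian term, and at the cost of an unavoidable factor $m$ in the Hessian term (Theorem 3.3).
3. We treat arbitrary log-convex bounds on higher derivatives (Theorem 4.3). For globally flat predictors, the sample complexity at small fixed accuracy is either of order $\sqrt m$ or bounded in $m$ (Corollary 4.4).
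4. For analytic predictors, we obtain the dimension-free rate $\ln n/\sqrt n$ and show that an exponential dependence on the radius is necessary (Section 5).

**Structure of the document.** Sections 3–5 contain the main results. Their proofs use estimates from Sections 6–8, which do not depend on those results.

## 2 Motivation and relation to existing flatness bounds

An envelope can be much larger than a pointwise norm. The function $\|w\|^2/2$ has gradient norm at most $1$ on the unit ball, but a matrix dominating $ww^\top$ throughout that ball has trace at least $m$. The Gaussian comparison argument behind (1) needs one quadratic form for the whole parameter set, so it does not settle our question.

The closest upper bound is that of Zhang, Li and Ju (2024). Its leading term is of order $\sqrt{\alpha R^2/n}$, where $\alpha$ bounds the trace of the Hessian of the loss. Since a trace is at most $\sqrt m$ times a Frobenius norm, this suggests the exponent in (2). Their theorem, however, multiplies the empirical risk by a factor larger than one, assumes a Lipschitz Hessian, and has a remainder that depends on $m$. Haddouche et al. (2025) link flatness to generalization through gradient norms averaged under a posterior. Neither work gives a sample complexity lower bound.

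The closest lower bound is that of Feldman (2016), following Shalev-Shwartz et al. (2010). He uses exponentially many nearly orthogonal directions to show that uniform convergence for smooth losses can require order $m$ examples. The case $\rho=R$ of our lower bound is essentially his argument. We keep the nearly orthogonal directions. The new difficulty is to control Frobenius norms of every order far outside the parameter ball, where many directions interact.

For higher derivatives, we borrow both halves of the real-variable proof of the Denjoy–Carleman theorem. These are the construction of bump functions by repeated convolution (Hörmander, 1983, Section 1.3) and the level-crossing argument of Bang (1953). Our degree is a variant of the Bang degree of Nazarov, Sodin and Volberg (2004). Polynomial approximation on Hilbert balls goes back to Nemirovskii and Semenov (1973).

## 3 Generalization bounds from pointwise Jacobian and Hessian norms

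Let $B_\rho$ be the closed ball of radius $\rho$ about the origin of $\mathbb R^m$, with $B_\infty=\mathbb R^m$. Throughout, $0<R\le\rho\le\infty$, $R$ is finite, and $d$ is defined by (2). The letters $c,C$ denote positive absolute constants.

We write $D^kf$ for the array of all $m^k$ partial derivatives of order $k$, and $\|\cdot\|_F$ for its Euclidean norm. This norm is multiplicative under tensor products, so

$$\|D^k(fg)\|_F\le\sum_j\binom kj\|D^jf\|_F\,\|D^{k-j}g\|_F.\tag{3}$$

For a family $f=(f_1,\dots,f_n)$ of functions of $w$ and independent uniform signs $\varepsilon_i$, set

$$\mathfrak R(f):=\mathbb E\sup_{w\in B_R}\frac1n\sum_{i=1}^n\varepsilon_if_i(w).$$

For a score map $h_w(x)$ and a sample $S$, the choice $f_i(w)=h_w(x_i)$ gives $\mathfrak R_S(h)$. Scores are real-valued except in Theorem 3.3. Finally, let $P_\sigma f(w):=\mathbb Ef(w+\sigma u)$ with $u\sim\mathcal N(0,I_m)$. The Jensen gap of $f$ is $f-P_\sigma f$.

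**Theorem 3.1.** *Let $J,H>0$. Consider the score maps that are $C^2$ in $w$ and satisfy, for every $x$,*

$$\|\nabla_wh_0(x)\|\le J,\qquad \|\nabla_w^2h_w(x)\|_F\le H\quad\text{for all }w\in B_\rho.$$

*The supremum of $\mathfrak R_S(h)$ over these maps and over all samples of size $n$ lies between $c$ and $C$ times the expression (2).*

**Proof:** We begin with the upper bound. The affine Taylor part of $h$ at the origin contributes at most $JR/\sqrt n$. Let $g_i$ be the remainder at $x_i$. By rescaling, we may assume $R=H=1$. On $B_\rho$,

$$|g_i(w)|\le\|w\|^2/2,\qquad\|\nabla g_i(w)\|\le\|w\|,\qquad|\Delta g_i(w)|\le\sqrt m.$$

In particular $\mathfrak R(g)\le1/2$, and it remains to prove $\mathfrak R(g)\le C\sqrt{d/n}$. Set $s=\min\{\rho,m^{1/4}\}$, so that $d=m/s^2\ge\sqrt m\ge s^2\ge1$.

Suppose first that $s<2$. Each $g_i$ is $1$-Lipschitz on $B_1$. Replacing the signs by Gaussian variables and applying the Sudakov–Fernique inequality gives $\mathfrak R(g)\le\sqrt{\pi m/(2n)}\le\sqrt{2\pi d/n}$.

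Suppose now that $s\ge2$. Fix a smooth compactly supported function $\psi$ with $\psi(t)=t$ on $[-1,1]$. Fix also a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Define

$$\kappa(w)=\chi(\|w\|^2/s^2),\qquad\tilde g_i=\kappa\,\psi(g_i).$$

Then $\tilde g_i=g_i$ on $B_1$ and $|\tilde g_i|\le C$. Moreover, $\kappa$ is supported in $B_s$, with $\|\nabla\kappa\|\le C/s$ and $|\Delta\kappa|\le Cm/s^2$. From

$$\Delta\tilde g_i=\psi(g_i)\Delta\kappa+2\psi'(g_i)\langle\nabla\kappa,\nabla g_i\rangle+\kappa\psi'(g_i)\Delta g_i+\kappa\psi''(g_i)\|\nabla g_i\|^2,$$

we obtain $|\Delta\tilde g_i|\le C(m/s^2+1+\sqrt m+s^2)\le4Cd$ on $\mathbb R^m$. Lemma 6.2 gives the required bound.

For the lower bound, it suffices to attain each term of (2) separately. The score $h_w(x)=Jw_1$ has complexity at least $JR/\sqrt{2n}$ by Khintchine's inequality. For the second term, apply Proposition 7.2 with radius $\rho/R$, $N=2$ and $a_1=a_2=1/8$. On the inputs $i\in\{1,\dots,q\}$, set

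$$h_w(i)=\gamma f_i(w/R),\qquad\gamma=HR^2/(64\pi)^2.$$

This score satisfies the hypotheses. By part (iii) of that proposition, its complexity on some sample is at least $c\gamma\min\{1,\sqrt{d/n}\}$. ∎

**Remark 3.2.** For any $\ell$-Lipschitz loss, symmetrization and contraction bound the expected uniform generalization gap by $C\ell$ times (2). Conversely, the last score above realizes every labeling in $\{0,\gamma\}^q$, with $q\ge cd$. Draw the inputs and the target labeling uniformly. Any algorithm given at most $q/2$ examples has expected absolute error at least $\gamma/4$, since it knows nothing about the unseen labels. This score also has gradient norm at most $HR$ throughout $B_\rho$, so a Jacobian bound on the whole region does not remove the obstruction.

We now return to (1). Allow vector-valued scores. As in LCG, let $J_i(w)$ be the Jacobian of $h_w(x_i)$ and $H_{i,k}(w)$ the Hessian of its $k$-th coordinate. Define

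$$\bar J=\sup_{w\in\mathbb R^m}\frac1n\sum_i\|J_i(w)\|_F^4,\qquad\bar H=\sup_{w\in\mathbb R^m}\frac1n\sum_{i,k}\|H_{i,k}(w)\|_F^2.$$

**Theorem 3.3 (Jensen gap class without envelopes).** *Suppose that $h$ is $C^2$ in $w$, that $\bar J$ and $\bar H$ are finite, and that each $L(\cdot,y)$ is $C^2$, $\ell$-Lipschitz and $\beta$-smooth. Then*

$$\mathfrak R_S(\mathcal F_\sigma)\le\sqrt2\,\frac{R\sigma}{\sqrt n}\sqrt{\beta^2\bar J+m\,\ell^2\bar H}.$$

*For every $m$, there is an example with $\beta=0$ and $\ell^2\bar H>0$ in which the reverse inequality holds up to an absolute constant.*

**Proof:** For $f_i(w)=L(h_w(x_i),y_i)$, the chain rule gives

$$|\Delta f_i|=\Big|\operatorname{Tr}(J_i^\top\nabla^2L\,J_i)+\sum_k\partial_kL\operatorname{Tr}H_{i,k}\Big|\le\beta\|J_i\|_F^2+\ell\Big(m\sum_k\|H_{i,k}\|_F^2\Big)^{1/2}.$$

The upper bound follows from Lemma 6.2.

For the example, take $R=1$, $L(z,y)=z$ and $h_w(i)=f_i(w)$. Here the $f_i$ come from Proposition 7.2 with $\rho=\infty$, $N=2$ and $a_1=a_2=1/8$. Let $S$ contain each of the $n=q\ge c\sqrt m$ inputs once, and set $\sigma=4/\sqrt n$. Then $\bar H\le C$ and $\mathfrak R(f)=1/2$, whereas $\mathfrak R(P_\sigma f)\le1/4$ by Lemma 6.1. By subadditivity,

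$$\mathfrak R_S(\mathcal F_\sigma)\ge\frac14=\frac q{16}\frac\sigma{\sqrt n}\ge c\frac\sigma{\sqrt n}\sqrt{m\bar H}.\qquad∎$$

## 4 Generalization bounds from derivatives of higher order

One might hope to remove the factor $\sqrt m$ by also penalizing third and higher derivatives. We describe such conditions by a sequence of bounds.

**Definition 4.1.** A *profile* is a sequence $M_0=1$, $M_k=\mu_1\cdots\mu_k$, where $0<\mu_1\le\mu_2\le\dots\le\infty$ and $\mu_2<\infty$. A function $f$ is *$M$-flat on $B_\rho$* if, whenever $M_k<\infty$, it is $C^k$ and $\|D^kf\|_F\le M_k$ on $B_\rho$. For $\eta\in(0,1)$ and $t>0$, define

$$\theta=\inf_{j\ge1}(M_j/\eta)^{1/j},\qquad\nu_j=\max\{\mu_j,\theta\},\qquad N_\eta(t)=\sup\Big\{N\ge0:\sum_{j=1}^N\frac1{\nu_j}\le t\Big\}.$$

We call $N_\eta(t)\in\{0,1,\dots,\infty\}$ the *Bang degree* of the profile.

Let $\mathfrak R_n^M$ be the supremum of $\mathfrak R_S(h)$ over samples of size $n$ and over scores that are $M$-flat on $B_\rho$ for every input. The *sample complexity* $n^M(\eta)$ is the least $n\ge1$ with $\mathfrak R_n^M\le\eta$.

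**Lemma 4.2.** *We have $\nu_1=\theta<\infty$. For all $k\ge0$, we have $\eta\nu_1\cdots\nu_k\le M_k$, with equality whenever $\mu_{k+1}>\theta$.*

**Proof:** The first claim follows from $\mu_1\le\theta\le\mu_1/\eta$. Let $j_0$ be the number of indices with $\mu_j\le\theta$. For $k\le j_0$, the inequality reads $\eta\theta^k\le M_k$, which holds by definition. Beyond $j_0$, both sides are multiplied by the same factors.

If $j_0<\infty$, then $\liminf_j(M_j/\eta)^{1/j}\ge\mu_{j_0+1}>\theta$. The infimum defining $\theta$ is thus attained, and $\min_{j\ge1}M_j\theta^{-j}=\eta$. This minimum occurs at $j=j_0$, which gives equality for $k\ge j_0$. ∎

**Theorem 4.3.** *Let $\eta\in(0,1)$ and $K=\max\{N_\eta(18R)+1,\lceil\log_2(1/\eta)\rceil\}$.*

*(i) For every $\rho\ge R$, we have $\mathfrak R_n^M\le\eta+7K/\sqrt n$.*

*(ii) If $N_\eta(R/200)=\infty$, then $\mathfrak R_n^M\ge c\eta\min\{1,\sqrt{d/n}\}$ for every $\rho\ge R$.*

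*(iii) If $\rho=\infty$, then*

$$n^M(\eta/3)\ge c\sqrt{\min\{m,N_\eta(R/200)\}},\qquad n^M(2\eta)\le\Big\lceil\frac{\min\{M_2R^2\sqrt m,\ 49K^2\}}{\eta^2}\Big\rceil.$$

**Proof:** Replacing $\mu_j$ by $R\mu_j$ and $\rho$ by $\rho/R$, we may assume $R=1$.

For (i), assume $K<\infty$. Proposition 8.2 approximates each $w\mapsto h_w(x_i)$ within $\eta$ on $B_1$ by a polynomial $p_i$ with $\|D^lp_i\|_F\le2(2K)^l$. Lemma 6.3 gives $\mathfrak R(p)\le4\sqrt e\,K/\sqrt n\le7K/\sqrt n$.

The upper bound in (iii) follows from (i) and from the estimate $\mathfrak R_n^M\le2(M_2\sqrt m/n)^{1/2}$, given by Lemma 6.2.

For the lower bounds, set $N=N_\eta(1/200)$ and

$$a_j=\frac{8\pi}{\nu_j}+\frac1{16j^2},\qquad\text{so that}\qquad\sum_{j\le N}a_j\le\frac{8\pi}{200}+\frac{\pi^2}{96}<\frac14.$$

The functions $f_i$ of Proposition 7.2 then satisfy $\|D^kf_i\|_F\le\nu_1\cdots\nu_k$ on $B_\rho$ for $k\le N$. If $N=\infty$, the score $h_w(i)=\eta f_i(w)$ is $M$-flat by Lemma 4.2. This proves (ii). It also proves (iii) in that case, since $\mathfrak R_n^M\ge\eta/2$ for $n\le q$.

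It remains to treat $N<\infty$ and $\rho=\infty$. Use only $m'=\min\{m,\lfloor c_1N\rfloor\}$ of the coordinates, where $c_1\le1/2$ is a small absolute constant. If $m'=0$, the claim follows from $n^M\ge1$. Otherwise $N\ge2$, and $\|D^2f_i\|_F\le C$ because $a_j\ge1/(16j^2)$.

Let $\Phi$ be the density of Lemma 7.3 in dimension $m'$, with $\tau=N$. For $k>N$,

$$\|D^k(f_i*\Phi)\|_F\le\nu_1\cdots\nu_N\,N^{k-N}\le\nu_1\cdots\nu_k,$$

because $N/\nu_N\le1$. Convolution preserves the bounds for $k\le N$. Hence $\eta(f_i*\Phi)$ is $M$-flat on the whole space.

Since $\Phi$ is even, Taylor's formula gives $|f_i*\Phi-f_i|\le C(m'/N)^2\le1/8$ when $c_1$ is small enough. For $n\le q$, take the inputs $1,\dots,n$ and the parameter $v_A$ with $A=\{i:\varepsilon_i=1\}$. This yields $\mathfrak R_n^M\ge3\eta/8$. Thus $n^M(\eta/3)>q\ge c\sqrt{m'}$. ∎

**Corollary 4.4 (No intermediate growth).** *If $\sum_j1/\mu_j<\infty$, then*

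$$\mathfrak R_n^M\asymp\min\{1,\sqrt{d/n}\},$$

*with constants depending only on $M$ and $R$. This includes every profile that constrains only finitely many derivatives. For all other profiles, $n^M(\eta)$ is bounded in $m$ for every $\eta\in(0,1)$.*

**Proof:** Suppose that the series converges. Then $\mu_j\to\infty$, so $\inf_jM_jt^{-j}>0$ for every $t>0$. Hence $\theta\to\infty$ as $\eta\to0$, and $\sum_j1/\nu_j\to0$ by dominated convergence. Theorem 4.3(ii) applies for some $\eta=\eta(M,R)$, and Theorem 3.1 gives the matching upper bound.

If the series diverges, then so does $\sum_j1/\nu_j$. All Bang degrees are finite, and Theorem 4.3(i) applies. ∎

## 5 Specialization to analytic predictors and deep networks

**Corollary 5.1.** *Let $M_k=k!\,r^{-k}$ with $r>0$. For every $\rho\ge R$,*

$$\mathfrak R_n^M\le Ce^{18R/r}\,\frac{\ln(2n)}{\sqrt n},\qquad n^M(1/6)\ge c\min\{\sqrt m,\ e^{R/(400r)}\}.$$

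**Proof:** Here $\mu_j=j/r$. With $l=\lceil\ln(1/\eta)\rceil$, we have $\theta\le el/r$, so $\nu_j=j/r$ for $j\ge3l$. Comparing harmonic sums with logarithms gives

$$\lfloor e^{t/r-1}\rfloor\le N_\eta(t)\le3le^{t/r}-1.$$

Apply Theorem 4.3(i) with $\eta=1/(2\sqrt n)$ and Theorem 4.3(iii) with $\eta=1/2$. A lower bound for $\rho=\infty$ also holds for smaller $\rho$. ∎

The next result gives a family of networks with such a profile. The radius $r$ does not depend on the widths or on the initialization.

**Proposition 5.2.** *Let $a,b\ge1$ and suppose that $|\phi^{(k)}|\le a^kk!$ on $\mathbb R$ for all $k\ge0$. Consider*

$$h_U(x)=\phi\big(W_T\,\phi(\cdots W_2\,\phi((U_0+U)x))\big),\qquad\|x\|\le1,$$

*where $\phi$ acts coordinatewise, $W_T$ is a row vector, $U_0$ is any fixed matrix, and the $W_t$ are fixed with spectral norm at most $b$. Then $U\mapsto h_U(x)$ is $M$-flat everywhere for $M_k=k!\,r^{-k}$, with $r=(2ab)^{-T}$.*

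**Proof:** For a vector-valued map $F$, let

$$[F]_k=\sup_{z,\ \|v\|=1}\|D^k\langle v,F\rangle(z)\|_F,\qquad\mathcal G_F(t)=\sum_{k\ge1}[F]_k\frac{t^k}{k!}.$$

Thus $[F]_k$ bounds the operator norm of $v\mapsto D^k\langle v,F\rangle(z)$. These operator norms multiply under tensor products. Faà di Bruno's formula therefore gives $[F\circ G]_k\le\sum_\Pi[F]_{|\Pi|}\prod_{I\in\Pi}[G]_{|I|}$, where $\Pi$ ranges over the partitions of $\{1,\dots,k\}$. Consequently $\mathcal G_{F\circ G}\le\mathcal G_F\circ\mathcal G_G$.

The derivative tensors of $z\mapsto\langle v,\phi(z)\rangle$ are diagonal. Each layer $F$ therefore has $[F]_k\le(ab)^kk!$, and $\mathcal G_F(t)\le2abt$ for $t\le1/(2ab)$. Composing $T$ layers gives $\mathcal G_h(r)\le1$. Finally, $|h|\le1$. ∎

The activations $\tanh$ and $\operatorname{erf}$ satisfy the hypothesis for a suitable $a$. Magen and Shamir (2023) give size-independent bounds around a nonzero initialization for one hidden layer. The example above allows any depth, but trains only the first layer and has much larger constants.

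## 6 Rademacher complexity of Gaussian averages and Jensen gaps

The first lemma is a standard change-of-measure estimate; see Kakade, Sridharan and Tewari (2008) for the bounded case.

**Lemma 6.1.** *If $\frac1n\sum_iP_\sigma(g_i^2)\le a^2$ on $B_R$, then $\mathfrak R(P_\sigma g)\le aR/(\sigma\sqrt n)$.*

**Proof:** For $\lambda>0$, let

$$Z=\mathbb E_{y\sim\mathcal N(0,\sigma^2I_m)}\exp\sum_i\Big(\lambda\varepsilon_ig_i(y)-\frac{\lambda^2}2g_i(y)^2\Big).$$

Since $\cosh t\le e^{t^2/2}$, we have $\mathbb E_\varepsilon\ln Z\le\ln\mathbb E_\varepsilon Z\le0$. For every $w\in B_R$, the Donsker–Varadhan inequality with posterior $\mathcal N(w,\sigma^2I_m)$ gives

$$\lambda\sum_i\varepsilon_iP_\sigma g_i(w)\le\frac{\lambda^2na^2}2+\frac{R^2}{2\sigma^2}+\ln Z.$$

Take the supremum over $w$, average over the signs and optimize $\lambda$. ∎

By the heat equation, a Jensen gap is an integral of Gaussian averages. We can thus apply Lemma 6.1 at every scale, in the spirit of PAC-Bayesian chaining (Audibert and Bousquet, 2007).

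**Lemma 6.2.** *Let $f_i\in C^2(\mathbb R^m)$ have bounded Hessians, and suppose that $\frac1n\sum_i(\Delta f_i)^2\le b^2$ everywhere. Then $\mathfrak R(f-P_\sigma f)\le bR\sigma/\sqrt n$. If also $|f_i|\le a$ everywhere, then $\mathfrak R(f)\le2R\sqrt{ab/n}$.*

**Proof:** Gaussian integration by parts gives $f_i-P_\sigma f_i=-\int_0^\sigma tP_t\Delta f_i\,dt$. By Lemma 6.1,

$$\mathfrak R(f-P_\sigma f)\le\int_0^\sigma t\,\frac{bR}{t\sqrt n}\,dt=\frac{bR\sigma}{\sqrt n}.$$

For the second claim, add $\mathfrak R(P_\sigma f)\le aR/(\sigma\sqrt n)$ and optimize $\sigma$. ∎

A polynomial is itself a Gaussian average, so it can be treated with no Jensen gap. We use the classical unbiased estimator built from Hermite polynomials, as in Cai and Low (2011).

**Lemma 6.3.** *Let $p_i$ be polynomials with $\|D^lp_i\|_F\le a\tau^l$ on $B_R$ for all $l\ge0$. Then $\mathfrak R(p)\le\sqrt e\,aR\tau/\sqrt n$.*

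**Proof:** Set $\sigma=1/\tau$ and $g_i=e^{-\sigma^2\Delta/2}p_i$, a finite sum. This operator commutes with translations and maps $y^\alpha$ to $\sigma^{|\alpha|}\mathrm{He}_\alpha(y/\sigma)$. Expanding $p_i$ about $w$ gives

$$g_i(w+\sigma u)=\sum_\alpha\frac{\partial^\alpha p_i(w)}{\alpha!}\sigma^{|\alpha|}\mathrm{He}_\alpha(u).$$

The $\mathrm{He}_\alpha$ are orthogonal under the standard Gaussian measure, with squared norms $\alpha!$. Therefore $P_\sigma g_i=p_i$, and on $B_R$,

$$P_\sigma(g_i^2)=\sum_l\frac{\sigma^{2l}}{l!}\|D^lp_i\|_F^2\le ea^2.$$

Lemma 6.1 concludes the proof. ∎

## 7 Shattering with flat predictors

In this section, $N\in\{1,2,\dots,\infty\}$, and $a_1\ge a_2\ge\dots>0$ satisfy $\sum_{j\le N}a_j\le1/4$. Set $b_0=1$ and $b_k=(a_1\cdots a_k)^{-1}$. Monotonicity gives $la_l\le1$. Hence, for $j\le k\le N$,

$$b_jb_{k-j}\le b_k,\qquad\frac{k!}{(k-j)!}\,b_{k-j}\le b_k.\tag{4}$$

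We first show that bounded product noise controls Frobenius norms of every order, independently of the dimension.

**Lemma 7.1.** *Let $\xi=\sum_{j\le N}a_j\xi_j$, where all coordinates of the vectors $\xi_j\in\mathbb R^p$ are independent with density $\omega(t)=\cos^2(\pi t/2)$ on $[-1,1]$. For measurable $F:\mathbb R^p\to[0,1]$, the function $G(z)=\mathbb EF(z+\xi)$ is $C^N$, and $\|D^kG\|_F\le\pi^kb_k$ for $k\le N$.*

**Proof:** Extended by zero, $\omega$ is $C^1$ with compact support. We may thus place one derivative on each of the first $k$ convolution factors. With $Y_{j,i}=(\omega'/\omega)(\xi_{j,i})$, this gives

$$\partial_{i_1}\cdots\partial_{i_k}G(z)=(-1)^kb_k\,\mathbb E\big[F(z+\xi)\,Y_{1,i_1}\cdots Y_{k,i_k}\big].$$

The $Y_{j,i}$ are independent and centered, with variance $\int_{-1}^1\omega'^2/\omega=\pi^2$. The $p^k$ products $\pi^{-k}Y_{1,i_1}\cdots Y_{k,i_k}$ are therefore orthonormal. Bessel's inequality and $F^2\le1$ give the result. ∎

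**Proposition 7.2.** *Let $\rho\in[1,\infty]$. There exist an integer $q\ge c\max\{\sqrt m,m/\rho^2\}$, points $v_A\in B_1$ for $A\subseteq\{1,\dots,q\}$, and $C^N$ functions $f_1,\dots,f_q:\mathbb R^m\to[0,1]$ vanishing near the origin, such that:*

*(i) $f_i(v_A)=\mathbf 1\{i\in A\}$;*

*(ii) $\|D^kf_i\|_F\le(8\pi)^kb_k$ on $B_\rho$ for all $k\le N$;*

*(iii) for every $n$, some list of $n$ of these functions, with repetitions, has Rademacher complexity at least $\frac14\min\{1,\sqrt{q/n}\}$ over $B_1$.*

**Proof:** *Choice of directions.* We use the restricted isometry theorem (Baraniuk et al., 2008) in the following form. There is an absolute constant $C_1$ such that, if $m\ge C_1t\ln(ep)$, some $m\times p$ matrix $V$ with entries $\pm m^{-1/2}$ satisfies

$$\tfrac78\|z\|^2\le\|Vz\|^2\le\tfrac98\|z\|^2\quad\text{for all }z\text{ with at most }t\text{ nonzero entries}.\tag{5}$$

Set $s=\min\{\rho,m^{1/4}\}$, $t=\lceil100s^2\rceil$, $q=\max\{1,\lfloor m/(202C_1s^2)\rfloor\}$ and $p=2^q-1$. There is a matrix $V$ with unit columns satisfying (5). This follows from the theorem if $q\ge2$, and is trivial if $q=1$.

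Index the columns $v_A$ by the nonempty subsets of $\{1,\dots,q\}$, and set $v_\emptyset=0$. By (5), distinct columns have inner product at most $1/8$.

For $w\in B_{2s}$, call $A$ *active* if $\langle v_A,w\rangle\ge1/4$. If $t$ columns were active, the submatrix $V'$ they form would satisfy

$$t/16\le\|V'^\top w\|^2\le\tfrac98(2s)^2,$$

contradicting the choice of $t$. The active columns therefore form a matrix of spectral norm at most $\sqrt{9/8}\le2$.

*Construction on $B_{2s}$.* Apply Lemma 7.1 to $F_i(z)=\mathbf 1\{\max_{A\ni i}z_A>1/2\}$, obtaining $G_i$. Set $g_i(w)=G_i(V^\top w)$. Since $\|\xi\|_\infty\le1/4$, we have $g_i(v_A)=\mathbf 1\{i\in A\}$, and $g_i$ vanishes near the origin.

For the same reason, $G_i$ is locally independent of all coordinates with $z_A<1/4$. The tensor $D^kG_i(V^\top w)$ is thus supported on the active indices. The chain rule gives

$$\|D^kg_i\|_F\le(2\pi)^kb_k\quad\text{on }B_{2s}.\tag{6}$$

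If $\rho\le m^{1/4}$, take $f_i=g_i$.

*Extension to $\mathbb R^m$.* Otherwise $s=m^{1/4}$. Let $\chi$ be the function that Lemma 7.1 produces in dimension one from $\mathbf 1_{(-\infty,2]}$. Define $Q(w)=\|w\|^2/s^2$ and $\kappa=\chi\circ Q$. Then $\kappa=1$ on $B_1$, and $\kappa$ is supported in $B_{3s/2}$. On that ball,

$$\|\nabla Q\|\le3,\qquad\|D^2Q\|_F=2\sqrt m/s^2=2.$$

The last equality is where the exponent $1/4$ is used.

Since $Q$ is quadratic, Faà di Bruno's formula for $D^k\kappa$ involves only partitions into $j$ pairs and $k-2j$ singletons. There are $k!/(2^jj!(k-2j)!)$ of them. Each contributes a tensor of norm at most $\pi^{k-j}b_{k-j}3^{k-2j}2^j$. By (4),

$$\|D^k\kappa\|_F\le(3\pi)^k\sum_{j\le k/2}\binom{k-j}j\frac{k!}{(k-j)!}b_{k-j}\le(6\pi)^kb_k.$$

Set $f_i=\kappa g_i$. Then (i) holds, and (3), (4) and (6) give (ii) on all of $\mathbb R^m$.

*Proof of (iii).* Let $q'=\min\{q,n\}$. Repeat each $f_i$, for $i\le q'$, a number $n_i\ge n/(2q')$ of times, with $\sum_in_i=n$. Let $T_i$ be the sum of the corresponding signs, and evaluate at $v_A$ with $A=\{i:T_i>0\}$. Khintchine's inequality $\mathbb E|T_i|\ge\sqrt{n_i/2}$ bounds the complexity from below by $\frac1{2n}\sum_i\mathbb E|T_i|\ge\frac14\sqrt{q'/n}$. ∎

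The next kernel controls the derivatives of order greater than $N$ in Theorem 4.3.

**Lemma 7.3.** *For every $\tau>0$, there is a smooth even probability density $\Phi$ on $\mathbb R^m$ with $\int\|D^l\Phi\|_F\le\tau^l$ for all $l$, and $\int\|y\|^2\Phi(y)\,dy=\pi^2m^2/\tau^2$.*

**Proof:** Let $\alpha=\tau/(2\sqrt m)$. Let $g$ be the real even function whose unitary Fourier transform is

$$\hat g(\zeta)=\prod_{j=1}^m\alpha^{-1/2}\cos\Big(\frac{\pi\zeta_j}{2\alpha}\Big)\mathbf 1\{|\zeta_j|\le\alpha\}.$$

Set $\Phi=g^2$. The function $\hat g$ has unit $L^2$ norm and is supported in $B_{\tau/2}$. Plancherel's theorem gives $\int\Phi=1$ and $\int\|D^jg\|_F^2\le(\tau/2)^{2j}$. The derivative bound follows from (3) and the Cauchy–Schwarz inequality. Finally, $\int\|y\|^2\Phi=\int\|\nabla\hat g\|^2=m\pi^2/(4\alpha^2)$. ∎

## 8 Polynomial approximation of flat predictors

We start with a variant of Bang's argument.

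**Lemma 8.1.** *Let $0<\lambda_1\le\dots\le\lambda_k<\infty$ satisfy $\sum_j1/\lambda_j\ge4$, and set $W_j=\eta\lambda_1\cdots\lambda_j$. Let $g\in C^k[0,1]$ satisfy $g^{(j)}(0)=0$ for $0\le j<k$. Suppose that $|g^{(j)}|\le W_j$ for $j=k$, and for every $j<k$ with $\lambda_{j+1}>\lambda_1$. Then $|g(1)|\le\eta$.*

**Proof:** Set $u_j=g^{(j)}/(2^jW_j)$, so that $u_j'=2\lambda_{j+1}u_{j+1}$. Let $U=\max_{j<k}|u_j|$, so that $U(0)=0$. Suppose that $U(1)>1$. For $0\le l\le k$, let $t_l$ be the first time at which $U=2^{-l}$. Then $0<t_k<\dots<t_0<1$.

Fix $l\ge1$ and choose $j<k$ with $|u_j(t_{l-1})|=2^{1-l}$. We claim that $\lambda_{j+1}\le\lambda_l$. Otherwise $j\ge l$ and $\lambda_{j+1}>\lambda_1$, and the hypothesis would give $|u_j|\le2^{-j}\le2^{-l}$.

On $[t_l,t_{l-1}]$, we have $|u_{j+1}|\le2^{1-l}$, including when $j+1=k$. Since $u_j$ changes by at least $2^{-l}$ on this interval, $t_{l-1}-t_l\ge1/(4\lambda_l)$. Summing over $l$ gives $t_0\ge1$, a contradiction. Hence $|g(1)|\le\eta U(1)\le\eta$. ∎

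The Taylor series of a flat function may diverge on $B_1$. We reweight its terms by duality, in a way that also controls every derivative of the approximation.

**Proposition 8.2.** *Suppose that $K=\max\{N_\eta(18)+1,\lceil\log_2(1/\eta)\rceil\}$ is finite, and let $f$ be $M$-flat on $B_1$. There is a polynomial $p$ such that, on $B_1$,*

$$|f-p|\le\eta,\qquad\|D^lp\|_F\le2(2K)^l\quad\text{for all }l\ge0.$$

**Proof:** We have $\sum_{j\le K}1/\nu_{2j-1}\ge\frac12\sum_{j\le2K}1/\nu_j>9$. The terms with $\nu_{2j-1}>K$ contribute at most $1$ to the first sum. Hence there is a largest $k\le K$ with $\nu_{2k-1}\le K$, and

$$\sum_{j\le k}\frac1{\nu_j}\ge\sum_{j\le k}\frac1{\nu_{2j-1}}\ge8.\tag{7}$$

In particular, $\mu_j\le K$ for $j\le2k-1$, and $f$ is $C^{2k-1}$.

*Case 1: $k=K$ or $\mu_{k+1}>\theta$.* Equip $C^k[0,1]$ with the norm $\|g\|_M=\max_{j\le k}\sup|g^{(j)}|/M_j$. Let $Z$ be the subspace on which $g^{(j)}(0)=0$ for all $j<k$.

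Take $\lambda_j=2\nu_j$ in Lemma 8.1. If $\lambda_{j+1}>\lambda_1$, then $\mu_{j+1}>\theta$, and Lemma 4.2 gives $M_j\le W_j$. We also have $M_k\le W_k$, either by Lemma 4.2 or because $2^K\eta\ge1$. Thus $|g(1)|\le\eta\|g\|_M$ on $Z$.

By the Hahn–Banach theorem, evaluation at $1$ extends from $Z$ to a functional $E$ of norm at most $\eta$. The functional $\Lambda g=g(1)-Eg$ has norm at most $2$ and vanishes on $Z$. It therefore has the form $\Lambda g=\sum_{j<k}c_jg^{(j)}(0)$. Define

$$p(w)=\Lambda[t\mapsto f(tw)]=\sum_{j<k}c_j\langle D^jf(0),w^{\otimes j}\rangle.$$

For $w\in B_1$, the function $t\mapsto f(tw)$ has norm at most $1$. Hence $|f(w)-p(w)|\le\eta$.

Now fix $l<k$ and a tensor $T$ of order $l$ with $\|T\|_F=1$. Differentiating in $w$ gives

$$\langle D^lp(w),T\rangle=\Lambda[t^lG(t)],\qquad G(t)=\langle D^lf(tw),T\rangle.$$

We have $|G^{(i)}(t)|=|\langle D^{l+i}f(tw),T\otimes w^{\otimes i}\rangle|\le M_{l+i}$. For $j\le k$, Leibniz's rule yields

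$$|(t^lG)^{(j)}|\le\sum_{i\le\min\{j,l\}}\binom li\frac{j!}{(j-i)!}M_{j+l-i}\le\sum_{i\le l}\binom liK^iK^{l-i}M_j=(2K)^lM_j.$$

Thus $\|D^lp(w)\|_F\le2(2K)^l$. The derivatives of order $l\ge k$ vanish.

*Case 2: $k<K$ and $\mu_{k+1}\le\theta$.* Here (7) gives $k\ge8\theta$, and maximality of $k$ gives $\nu_{2k+1}>K\ge\theta$. The number $j_0$ of indices with $\mu_j\le\theta$ therefore satisfies $8\theta\le j_0\le2K$. By Lemma 4.2, $M_{j_0}=\eta\theta^{j_0}$.

Let $p$ be the Taylor polynomial of $f$ at the origin, of degree $j_0-1$. For $l<j_0$, on $B_1$,

$$\|D^l(f-p)\|_F\le\frac{M_{j_0}}{(j_0-l)!}\le\eta j_0^l\Big(\frac{e\theta}{j_0}\Big)^{j_0}\le\eta j_0^l.$$

Since also $\|D^lf\|_F\le\theta^l\le j_0^l$, both conclusions follow. ∎

## 9 Conclusion

Global bounds on the pointwise Frobenius norms of the Jacobian and Hessian reduce the effective dimension of a predictor from $m$ to $\sqrt m$, and no finite number of further derivative bounds reduces it more. The envelopes in (1) thus carry information that the JH regularizer does not measure. Theorem 3.3 locates that information in the Hessian term.

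Two limitations remain. The lower bounds describe what derivative bounds alone can certify, and a particular architecture or training algorithm may do better. In addition, while Theorem 3.1 is sharp up to absolute constants, the two sides of Theorem 4.3(iii) differ in the power of the Bang degree and in the constant multiplying $R$.
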